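\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{mechanism}{Mechanism}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathit{cost}}

\title{The Limits of Randomization for\\ Facility Location with Limited Liars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider placing one facility in a metric space when $k$ of the $n$ clients may misreport their locations. Gruszecki and Anshelevich showed that minimizing the total reported distance has price of anarchy at most $\frac{n+2k}{n-2k}$ for $k<n/2$, and that deterministic, anonymous, monotonic mechanisms cannot do much better. We ask what is gained by allowing any randomized mechanism that is a $(1+\epsilon)$-approximation on truthful reports.

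In general metrics, the gain vanishes with $\epsilon$. For $k\le n/2$, we give a four-point instance in which every such mechanism has a pure Nash equilibrium costing at least $\frac{n+2k'}{n-2k'}$ times the optimum, where $k'=k-O(1+\sqrt{\epsilon}\,n)$. No anonymity or monotonicity is assumed. When $k/n$ exceeds $\frac12+3\epsilon$ by a constant, every such mechanism that is anonymous and neutral has mixed price of anarchy $\Omega(\sqrt n)$, in a space with exponentially many facility locations. On a line, by contrast, randomization lowers the price of anarchy to $\min\{3,\frac{n+k}{n-k}\}+2\epsilon$.
\end{abstract}

\noindent\textbf{Keywords:} Facility Location, Nash Equilibrium, Price of Anarchy, Randomized Mechanisms

\section{Introduction}

In strategic facility location, a planner asks $n$ clients where they are, and then opens a facility with the aim of minimizing their total distance to it. Gruszecki and Anshelevich \cite{GA} recently proposed a version in which only $k$ clients, the \emph{liars}, act strategically, while the rest report their true locations. They analyzed the mechanism $GM^*$, which takes all reports at face value and returns the best facility for them. For $k<n/2$ its price of anarchy is at most $\frac{n+2k}{n-2k}$ in every metric space. They also proved an almost matching lower bound for deterministic mechanisms that are anonymous and monotonic.

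That lower bound rests on indifference. The space has two points, and every liar reports the point it dislikes. This is an equilibrium only because no single liar can change the winner. Suppose that the planner instead follows a random client's report with some tiny probability $\epsilon$, and runs $GM^*$ otherwise. Each liar now strictly prefers to tell the truth, and the bad equilibrium disappears. The price is a factor of $1+\epsilon$ on truthful reports.

Small lotteries of this kind are known to be very powerful in implementation theory \cite{AS,Mat}. One might therefore expect a suitable perturbation of $GM^*$ to improve substantially on $\frac{n+2k}{n-2k}$. We show that this happens on a line, but that no small perturbation achieves it in general metrics.

The obstacle is a familiar one from elections: voting for the lesser evil. In our main instance, the liars all want facility $O$, but they report a distant facility $W$ in order to keep out a slightly worse facility $Z$. If enough of them stopped doing so, then $O$ would win. However, $Z$ would win first, and every nearly optimal mechanism has to respect this order of events.

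\subsection{Our Contributions}

Call a randomized mechanism \emph{$\epsilon$-accurate} if it is a $(1+\epsilon)$-approximation whenever all reports are true. For a mechanism that is not told $k$, this just says that its price of anarchy at $k=0$ is at most $1+\epsilon$. The mechanism $GM^*$ is $0$-accurate. Our lower bounds need some assumption of this kind, because random dictatorship has price of anarchy at most $3$ for every $k$ \cite{AP,CGFN}.

Our main result (Theorem~\ref{thm:main}) is for $k\le n/2$. We construct a four-point instance in which every $\epsilon$-accurate mechanism has a pure Nash equilibrium with approximation ratio at least
\[
\frac{n+2k'}{n-2k'},\qquad\text{where } k'=k-1-15\lceil\sqrt\epsilon\,n\rceil,
\]
provided that $k'\ge 0$. The mechanism need not be anonymous or monotonic, and it may even know who the liars are. Thus no mechanism that is asymptotically optimal on truthful reports can improve the asymptotic guarantee of $GM^*$ at any fixed fraction of liars below one half. If $k'$ is lowered by a further $\ell-1$, the equilibrium can be made stable against coalitions of size $\ell$. For $k\le n/4$, three points in the Euclidean plane suffice, with an error term of order $\epsilon^{1/3}$ in place of $\sqrt\epsilon$ (Theorem~\ref{thm:plane}).

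We next consider a majority of liars, where even a constant $\epsilon$ does not help symmetric mechanisms. If $k/n$ exceeds $\frac12+3\epsilon$ by a constant, then every anonymous, neutral, $\epsilon$-accurate mechanism has a mixed Nash equilibrium with ratio $\Omega(\sqrt n)$, in an instance with exponentially many facility locations (Theorem~\ref{thm:majority}). In particular, when all clients are strategic, an anonymous and neutral mechanism with constant mixed price of anarchy cannot guarantee any fixed ratio below $7/6$ on truthful reports.

Finally, we show that both lower bounds need more than one dimension. On a line, a simple anonymous, monotonic, $\epsilon$-accurate mechanism always has a pure equilibrium, and all of its mixed equilibria have ratio at most $\min\{3,\frac{n+k}{n-k}\}+2\epsilon$. For $k\le n/2$ this is optimal over line metrics as $\epsilon\to0$ (Theorems~\ref{thm:line} and~\ref{thm:linetight}). For example, suppose that $n$ is large and 40 percent of the clients are liars. A vanishing amount of randomization brings the price of anarchy down from $9$ to $7/3$ on a line, while in general metrics it stays at $9$.

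\subsection{Related Work}

Most research on strategic facility location concerns strategyproof mechanisms; see \cite{PT,SV} and the survey \cite{survey}. Randomized mechanisms for a restricted set of facility locations are studied in \cite{AP,FFG}.

The closest work is \cite{GA}, whose model we adopt. Their Theorem 3.5 is the upper bound for $GM^*$. Their Theorem 3.7 gives lower bounds of $\frac{n+2k-2}{n-2k+2}$ for $k<n/2$ and $\Omega(n)$ for $k\ge n/2$, for deterministic anonymous monotonic mechanisms. Our main theorem replaces these three assumptions by accuracy, which their theorem does not require. They also prove the bound $\min\{3,\frac{n+k}{n-k}\}$ for \emph{strong} equilibria of $GM^*$ on a line. Our results for the line reuse their equilibrium, in which liars report their closest facility, and one of their lower bound instances.

Chen, Gong, Fang and Nong \cite{CGFN} study equilibria of metric voting in which every voter is strategic and names one candidate. Among mechanisms that always have a pure equilibrium, they prove price of anarchy lower bounds of $2n-1$ in the deterministic case and $2$ in the randomized case. They also give randomized upper bounds of $3-2/n$ in general and $2$ for two candidates. Their mechanisms do not receive locations, so our trade-off with accuracy does not arise. A different trade-off, between the prices of anarchy and stability of scheduling mechanisms, appears in \cite{FGL}.

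Several of our ingredients are classical. Voters who abandon their favorite in order to affect a close race are central to the theory of plurality elections \cite{MW}, and bad plurality equilibria are known to survive a small bias toward the truth \cite{EMOS}. We use the observation that local optima of a common cost function are equilibria \cite{MS}, and a constrained form of the fixed point argument for symmetric equilibria \cite{Nash}. Mixing in a small lottery that rewards honesty is standard in virtual implementation \cite{AS,Mat} and in approximate mechanism design \cite{NST}. Our contribution is to construct instances in which accuracy forces the coordination failure, however that lottery is designed.

\section{Preliminaries and Notation}

An \emph{instance} consists of a metric space $(X,d)$, a finite set $\F\subseteq X$ of facility locations, and $n$ clients located in $X$. The clients are divided into a set $T$ of truthful clients and a set $L$ of $k$ liars. A liar may report any point of $X$. We write $(\vec t;\vec x)$ for the profile consisting of the locations $\vec t$ of $T$ and the reports $\vec x$ of $L$. The \emph{perceived cost} of $A\in\F$ at a profile $\vec y\in X^n$ is
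\[
\cost_A(\vec y)=\sum_{i=1}^n d(y_i,A).
\]
We omit $\vec y$ when it is clear. The \emph{true cost} of $A$ is the same sum over the true locations, and the \emph{optimum} is the smallest true cost.

A \emph{mechanism} $M$ maps each profile to a random facility $M(\vec y)\in\F$. It may depend on $X$, $\F$, $n$, $k$ and $L$. The mechanism $GM^*$ returns a facility of minimum perceived cost.

\begin{definition}
A mechanism $M$ is \emph{$\epsilon$-accurate} if for every $\vec y\in X^n$,
\[
\E[\cost_{M(\vec y)}(\vec y)]\le(1+\epsilon)\min_{A\in\F}\cost_A(\vec y).
\]
\end{definition}

The \emph{regret} of $M$ at $\vec y$ is the nonnegative random variable $R=\cost_{M(\vec y)}-\min_A\cost_A$. Accuracy says that $\E[R]\le\epsilon\min_A\cost_A$. If every facility in a set $\mathcal A$ has perceived cost at least $g>0$ above the minimum, then Markov's inequality gives
\begin{equation}\label{eq:markov}
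\Pr[M(\vec y)\in\mathcal A]\le \E[R]/g.
\end{equation}

The cost of a liar is the expected distance from its true location to the chosen facility.

\begin{definition}
A report vector $\vec x$ is an \emph{$\ell$-strong equilibrium} if no nonempty set of at most $\ell$ liars can change their reports so that each of them has strictly lower cost. For $\ell=1$ this is a \emph{pure Nash equilibrium}. In a \emph{mixed Nash equilibrium}, the liars draw their reports independently, and no liar can lower its expected cost by changing its distribution.
\end{definition}

The \emph{ratio} of an equilibrium is the expected true cost of its outcome divided by the optimum. The pure (or mixed) \emph{price of anarchy} is the supremum of this ratio over all instances and all pure (or mixed) Nash equilibria.

\begin{definition}
A mechanism is \emph{anonymous} if permuting the reports does not change the distribution of the outcome. It is \emph{neutral} if, for every isometry $g$ of $X$ with $g(\F)=\F$, the outcomes $M(g(y_1),\dots,g(y_n))$ and $g(M(\vec y))$ have the same distribution. It is \emph{monotonic} if moving one report onto a facility never lowers the probability of that facility. It is \emph{continuous} if the probability of each facility is continuous in the profile.
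\end{definition}

When $X$ is finite, every mechanism is continuous.

\section{Nash Equilibrium with a Minority of Liars}

In this section all liars have the same true location, so they share one cost function. We know very little about this function, since the mechanism is arbitrary. The next lemma shows that a few probability estimates are enough to give it a local minimum in a prescribed region.

\begin{lemma}\label{lem:trap}
Let $X$ be compact, let $M$ be continuous, and let all liars be located at $O$. Let $W,Z\in\F$ satisfy $d(O,W)=1$ and $d(O,Z)=1+\eta$ with $0<\eta<1$, and let every other facility be within distance $1$ of $O$. Fix a closed set $N\subseteq X$ containing $W$, and let $D(\vec x)$ be the number of liars who report outside $N$. Suppose that for some integers $q,\ell\ge1$:
\begin{enumerate}
\item[(a)] $\Pr[M(\vec t;\vec x)=Z]\le 1/4$ when $\vec x=(W,\dots,W)$;
\item[(b)] $\Pr[M(\vec t;\vec x)=W]\le 1/4$ whenever $q\le D(\vec x)<q+\ell$;
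\item[(c)] $\Pr[M(\vec t;\vec x)\notin\{W,Z\}]\le\eta/4$ whenever $D(\vec x)<q+\ell$.
\end{enumerate}
Then there is an $\ell$-strong equilibrium whose outcome lies in $\{W,Z\}$ with probability at least $1-\eta/4$.
\end{lemma}

\begin{proof}
Let $V(\vec x)=\E[d(O,M(\vec t;\vec x))]$ be the common cost of the liars. The set $\mathcal B=\{\vec x: D(\vec x)<q+\ell\}$ is compact, so $V$ has a minimizer $\vec x^*$ on $\mathcal B$. By (a),
\[
V(\vec x^*)\le V(W,\dots,W)\le 1+\eta/4.
\]
By (b) and (c), every $\vec x\in\mathcal B$ with $D(\vec x)\ge q$ satisfies
\[
V(\vec x)\ge(1+\eta)-\frac\eta4-(1+\eta)\frac\eta4>1+\frac\eta4.
\]
Hence $D(\vec x^*)<q$. If at most $\ell$ liars deviate from $\vec x^*$, the new report vector is still in $\mathcal B$, so their cost does not decrease. The claim about the outcome follows from (c).
\end{proof}

To apply the lemma, we make $W$ and $Z$ nearly identical. A report at $W$ will favor $W$ over $Z$ more strongly than any other report does. Thus a liar who leaves $W$ helps $Z$, wherever it goes.

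\begin{theorem}\label{thm:main}
Let $\epsilon>0$, $\ell\ge1$ and $k\le n/2$, and suppose that $k'=k-\ell-15\lceil\sqrt\epsilon\,n\rceil$ is nonnegative. There is an instance with $|X|=4$ and $\F=X$ in which every $\epsilon$-accurate mechanism has an $\ell$-strong equilibrium with ratio at least $\frac{n+2k'}{n-2k'}$.
\end{theorem}

\begin{proof}
Put $\delta=\sqrt\epsilon$ and $u=\lceil\delta n\rceil$. Since $\ell+15u\le n/2$, we have $\delta\le1/30$. Define
\[
a=\lceil n/2\rceil+u,\qquad b=12u+\ell,\qquad c=n-a-b.
\]
Then $a\ge k$, $c\ge0$ and $b+c\le n/2$. The instance is given in Table~\ref{tab:instance}. Two of its four triangles have sides $(2\delta,1,1+\delta)$, and the other two have sides $(2\delta,1,1+2\delta)$, so $d$ is a metric.

\begin{table}[h]
\centering
\begin{tabular}{c|cccc|l}
 & $W$ & $Z$ & $O$ & $H$ & clients located here\\ \hline
$W$ & $0$ & $2\delta$ & $1$ & $1+2\delta$ & $a-k$ truthful\\
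$Z$ & $2\delta$ & $0$ & $1+\delta$ & $1$ & $b$ truthful\\
$O$ & $1$ & $1+\delta$ & $0$ & $2\delta$ & $k$ liars\\
$H$ & $1+2\delta$ & $1$ & $2\delta$ & $0$ & $c$ truthful
\end{tabular}
\caption{Distances and true locations in the four-point instance.}
\label{tab:instance}
\end{table}

Every point $z$ satisfies $d(z,W)+d(z,H)=1+2\delta\le2$. Hence $\min_A\cost_A\le n$ at every profile, and
\begin{equation}\label{eq:regret4}
\E[R]\le\epsilon n\le\delta u.
\end{equation}
We verify the conditions of Lemma~\ref{lem:trap} with $N=\{W\}$, $\eta=\delta$ and $q=10u$.

First we compare $Z$ with $W$. The contribution of a report to $\cost_Z-\cost_W$ is $2\delta$ at $W$, $\delta$ at $O$, and $-2\delta$ at $Z$ or $H$. When all liars report $W$, we therefore have
\[
\cost_Z-\cost_W=2\delta(2a-n)\in[4\delta u,\,6\delta u].
\]
Together with \eqref{eq:markov} and \eqref{eq:regret4}, this proves (a). Each liar who reports another point lowers the difference by at least $\delta$. So $D(\vec x)\ge10u$ implies $\cost_W-\cost_Z\ge4\delta u$, which proves (b).

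Next let $Y\in\{O,H\}$ and $\rho=d(W,Y)\ge1$, and suppose that $j=D(\vec x)<10u+\ell$. In $\cost_Y-\cost_W$, each of the $a-j$ reports at $W$ contributes $\rho$. Each of the $b$ truthful reports at $Z$ contributes at least $\rho-4\delta$. Each of the remaining $c+j$ reports contributes at least $-\rho$. Since $2a-n\ge2u$ and $b-j\ge 2u$,
\[
\cost_Y-\cost_W\ge\rho\bigl(2a-n+2(b-j)\bigr)-4\delta b\ge6u-2u=4u.
\]
By \eqref{eq:markov} and \eqref{eq:regret4}, the outcome is in $\{O,H\}$ with probability at most $\delta/4$. This proves (c).

It remains to evaluate the equilibrium given by the lemma. Let $h=a+b-k$ be the number of clients truly located at $W$ or $Z$. The true cost of $O$ is
\[
h+\delta b+2\delta c\le h+u.
\]
The other $n-h$ clients are at distance at least $1$ from both $W$ and $Z$. Hence the equilibrium has expected true cost at least $(1-\delta/4)(n-h)\ge n-(h+u)$. Finally,
\[
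h+u=\lceil n/2\rceil+14u+\ell-k\le n/2-k',
\]
so the ratio is at least $(n/2+k')/(n/2-k')$.
\end{proof}

If $n\to\infty$, $\epsilon\to0$, $\ell=o(n)$ and $k/n\to\alpha\in(0,\frac12)$, this bound tends to $\frac{1+2\alpha}{1-2\alpha}$, which is the limit of the upper bound for $GM^*$ \cite[Theorem 3.5]{GA}. At $k=\lfloor n/2\rfloor$ and $\ell=1$, it is $\Omega(\min\{n,\epsilon^{-1/2}\})$. The proof is also unchanged if the liars may attach messages from a finite set to their reports, as long as the outcome is always $\epsilon$-accurate for the reported locations.

For smaller $k$, the same obstruction occurs in the Euclidean plane. It persists when the liars may report any point of a square, if the mechanism is continuous.

\begin{theorem}\label{thm:plane}
Let $\epsilon>0$, $\ell\ge1$ and $k\le n/4$. Put $\delta=2\epsilon^{1/3}$, and suppose that $k'=k-\ell-12\lceil\delta n\rceil$ is nonnegative. Let $\F$ consist of $W=(0,0)$, $Z=(0,\delta)$ and $O=(1,0)$, and let $X$ be any closed set with $\F\subseteq X\subseteq[0,1]^2$, under the Euclidean distance. There is a placement of the clients for which every continuous $\epsilon$-accurate mechanism has an $\ell$-strong equilibrium with ratio at least $\frac{n+2k'}{n-2k'}$.
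\end{theorem}

\begin{proof}
Put $u=\lceil\delta n\rceil$, $b=\lceil n/4+\ell/2\rceil+4u$, $a=b+u$ and $c=n-a-b$. Then $\delta\le1/48$, $a\ge k$, and
\begin{equation}\label{eq:ab}
n/2+\ell+9u\le a+b\le n/2+\ell+11u\le n.
\end{equation}
Place $a-k$ truthful clients at $W$, $b$ at $Z$ and $c$ at $O$, and place all liars at $O$. We apply Lemma~\ref{lem:trap} with
\[
N=\{z\in X:\|z\|\le2\delta\},\qquad q=4u,\qquad \eta=\sqrt{1+\delta^2}-1\in[\delta^2/4,\ \delta^2/2].
\]
All distances are less than $2$, so at every profile $\E[R]\le2\epsilon n\le\delta^2u/4$.

When all liars report $W$, we have $\cost_Z-\cost_W=\delta u+\eta c\in[\delta u,\frac32\delta u]$, which gives (a) by \eqref{eq:markov}. A report at $W$ contributes $\delta$ to this difference, and no report contributes more. A report $z=(z_1,z_2)\notin N$ contributes
\[
d(z,Z)-d(z,W)=\frac{\delta^2-2\delta z_2}{d(z,Z)+d(z,W)}\le\frac\delta3,
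\]
because $z_2\ge0$ and the denominator exceeds $3\delta$. So $D(\vec x)\ge4u$ implies $\cost_W-\cost_Z\ge\frac83\delta u-\frac32\delta u\ge\delta u$, which gives (b).

In $\cost_O-\cost_W$, a report in $N$ contributes at least $1-4\delta$, and any report contributes at least $-1$. If $j=D(\vec x)<4u+\ell$, then $a+b-j$ reports lie in $N$, and \eqref{eq:ab} gives
\[
\cost_O-\cost_W\ge2(a+b-j)-n-4\delta n\ge4u.
\]
Thus $O$ is chosen with probability at most $\delta^2/16\le\eta/4$, which gives (c).

With $h=a+b-k$, the true cost of $O$ is $h+\eta b\le h+u$. The equilibrium costs at least $(1-\eta/4)(n-h)\ge n-(h+u)$. By \eqref{eq:ab} we have $h+u\le n/2-k'$, and the bound follows.
\end{proof}

\section{Nash Equilibrium with a Majority of Liars}

For fixed $\epsilon$, the bounds above do not grow with $n$. We now obtain a growing bound for anonymous and neutral mechanisms, by making the liars compete with each other.

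\begin{theorem}\label{thm:majority}
Fix $0<\beta\le\frac12$ and $0\le\epsilon<\beta/3$. There is a constant $\gamma>0$ such that the following holds for all sufficiently large $n$ and all $k$ with $(\frac12+\beta)n\le k\le n$. There is an instance on a finite metric space in which every anonymous, neutral, $\epsilon$-accurate mechanism has a mixed Nash equilibrium with ratio at least $\gamma\sqrt n$.
\end{theorem}

In the instance, all clients are very close to one facility $O$. Each of the other facilities is far away, but gives a slight advantage to a subset of the liars. Accuracy forces the mechanism to give this advantage mostly to liars who claim to be far from $O$. The mechanism may try to reward the other liars by raising the probability of $O$, but the average liar can affect that probability by only $O(1/\sqrt n)$.

We first describe the instance and prove two lemmas. Throughout, $n$ is sufficiently large, and the constants in $O(\cdot)$ depend only on $\beta$ and $\epsilon$. Let $L=[k]=\{1,\dots,k\}$, and put
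\[
w=\frac\beta2,\qquad \kappa=w-\frac{3\epsilon}2>0,\qquad K=\lfloor(1-w)k\rfloor,\qquad \delta=\frac{2}{\kappa\sqrt{w(1-w)k}}.
\]
Then $w\le\frac14$, $\delta<1$ and $\delta k=O(\sqrt n)$. Since $(1-\beta)(1+2\beta)\ge1$, we also have
\begin{equation}\label{eq:size}
2(1-2w)k\ge n.
\end{equation}

The facility locations are a point $O$ and a point $F_S$ for each $S\subseteq[k]$ of size $K$. The space also contains two points $o_j$ and $a_j$ for each $j\in[k]$. Distances are shortest paths in the graph with the following edges:
\begin{itemize}
\item $OF_S$ of length $1$, for every $S$;
\item $Oo_j$ of length $\delta$, for every $j$;
\item $o_jF_S$ and $a_jF_S$, both of length $1$, whenever $j\in S$.
\end{itemize}
Thus $d(O,F_S)=1$, $d(O,o_j)=\delta$, $d(O,a_j)=2$, and $d(F_S,F_{S'})=2$ for $S\neq S'$. Moreover,
\[
d(a_j,F_S)=\begin{cases}1&j\in S,\\3&j\notin S,\end{cases}
\qquad\qquad
d(o_j,F_S)=\begin{cases}1&j\in S,\\1+\delta&j\notin S.\end{cases}
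\]
All truthful clients are at $O$, and liar $j$ is at $o_j$. We say that liar $j$ is \emph{insistent} if it reports $a_j$, and \emph{served} if the outcome is some $F_S$ with $j\in S$. Its expected cost is
\begin{equation}\label{eq:liarcost}
1+\delta-\Pr[\text{the outcome is }O]-\delta\Pr[j\text{ is served}].
\end{equation}

Every permutation of $[k]$ acts on $X$ as an isometry that fixes $O$ and preserves $\F$. Let $\Sigma$ be the set of distributions $\sigma$ on $X$ that are invariant under the permutations fixing $1$ and satisfy $\sigma(a_1)\ge1-w$. We say that the liars \emph{play $\sigma$} if each liar $j$ independently draws its report from the image of $\sigma$ under a permutation taking $1$ to $j$. The choice of permutation does not matter.

Fix a mechanism as in the theorem. By anonymity and neutrality, when the liars play $\sigma$, the joint distribution of reports and outcome is invariant under relabeling $[k]$. Let $p$ be the probability of outcome $O$, and let $B$ be the number of liars who are served but not insistent.

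\begin{lemma}\label{lem:served}
If the liars play any $\sigma\in\Sigma$, then $\E[B]\le w(1-w)k\,(1-p-\kappa)$. In particular, $p\le1-\kappa$.
\end{lemma}

\begin{proof}
We bound the expected regret from above and from below. We use the following functions of the reports.
\begin{itemize}
\item $G$ is the smaller of $K$ and the number of insistent liars. That number is binomial with mean at least $K$ and variance at most $k/4$, so $\E[K-G]=O(\sqrt n)$.
\item $P$ is the set of $j$ such that somebody reports $a_j$, and $Q$ is the number of liars in $P$ who are not insistent. Liar $j$ fails to be insistent with probability at most $w$. Independently, each other liar reports $a_j$ with probability at most $w/(k-1)$. Hence $\E[Q]\le w^2k$.
\item $J$ is the largest number of reports at a single point $F_S$. By invariance, a liar reports a given $F_S$ with probability at most $1/\min\{\binom{k-1}{K-1},\binom{k-1}{K}\}\le1/k^2$. Since $J-1$ is at most the number of pairs of liars reporting the same $F_S$, we have $\E[J]\le2$.
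\end{itemize}

Choose a set $S^*$ of size $K$ that contains $G$ insistent liars. Their reports and the truthful reports are at distance $1$ from $F_{S^*}$, and every other report is within distance $3$ of it. So
\[
\cost_{F_{S^*}}\le n+2(k-G)\le\tfrac32n+2+2(K-G).
\]
We apply accuracy at each profile and average over the reports. Using $\frac32\epsilon=w-\kappa$ and \eqref{eq:size}, we obtain
\begin{equation}\label{eq:upper}
\E[R]\le(w-\kappa)n+O(\sqrt n)\le2w(1-2w)k-\kappa n+O(\sqrt n).
\end{equation}

Suppose first that the outcome is $O$. Moving the facility to $F_{S^*}$ saves $1$ for each of $G$ reports, and loses at most $1$ for each other report. By \eqref{eq:size},
\[
R\ge2G-n\ge2wk-2-2(K-G).
\]

Suppose instead that the outcome is $F_S$. Let $r=\min\{|S\setminus P|,|P\setminus S|\}$. Since $|P|\ge G$ and $|S|=K$, we have
\[
r\ge|S\setminus P|-(K-G)\ge B-Q-(K-G).
\]
Form $S'$ by exchanging $r$ elements of $S\setminus P$ for $r$ elements of $P\setminus S$, and move the facility from $F_S$ to $F_{S'}$. The reports at points $a_j$ save at least $2r$ in total. The reports at facility locations lose at most $2J$ in total, and those at points $o_j$ lose at most $\delta k$ in total. Hence $R\ge2r-2J-\delta k$.

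Since $B=0$ when the outcome is $O$, in both cases
\[
R\ge2w(1-w)k\cdot\mathbf 1[\text{the outcome is }O]+2B-2Q-2(K-G)-2J-\delta k-2.
\]
Taking expectations and comparing with \eqref{eq:upper} gives
\[
\E[B]\le w(1-w)k(1-p)-\frac{\kappa n}2+O(\sqrt n).
\]
For large $n$, the last two terms sum to at most $-\kappa n/4\le-\kappa w(1-w)k$. This proves the first claim, and the second follows from $B\ge0$.
\end{proof}

The next lemma shows that the constraint $\sigma(a_1)\ge1-w$ is never what keeps the liars insistent.

\begin{lemma}\label{lem:boundary}
Suppose that the liars play $\sigma\in\Sigma$ with $\sigma(a_1)=1-w$. Then liar $1$ strictly lowers its cost by always reporting $a_1$.
\end{lemma}

\begin{proof}
Let $I_j$ indicate that liar $j$ is insistent. Since reports are independent, it suffices to show that liar $1$ has lower expected cost given $I_1=1$ than given $I_1=0$.

The expected number of served liars is $K(1-p)$. By symmetry and Lemma~\ref{lem:served},
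\begin{align*}
\Pr[1\text{ is served}\mid I_1=1]-\Pr[1\text{ is served}\mid I_1=0]
&=\frac{K(1-p)-\E[B]}{(1-w)k}-\frac{\E[B]}{wk}\\
&=\frac{K(1-p)}{(1-w)k}-\frac{\E[B]}{w(1-w)k}\\
&\ge\kappa-\frac1{(1-w)k}\ \ge\ \frac\kappa2.
\end{align*}

Now let $Y$ indicate that the outcome is $O$. The sum $\sum_jI_j$ has variance $w(1-w)k$, and $Y$ has variance at most $1/4$. By symmetry and the Cauchy--Schwarz inequality,
\[
\bigl|\E[Y\mid I_1=1]-\E[Y\mid I_1=0]\bigr|
=\frac{|\operatorname{Cov}(Y,I_1)|}{w(1-w)}
=\frac{|\operatorname{Cov}(Y,\sum_jI_j)|}{w(1-w)k}
\le\frac1{2\sqrt{w(1-w)k}}=\frac{\delta\kappa}4.
\]
By \eqref{eq:liarcost}, being insistent lowers the conditional cost by at least $\delta\kappa/2-\delta\kappa/4>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:majority}]
For $\sigma\in\Sigma$, consider the distributions in $\Sigma$ that minimize the cost of liar $1$ when the other liars play $\sigma$. The set $\Sigma$ is nonempty, compact and convex. The cost is linear in the distribution of liar $1$, and jointly continuous in that distribution and $\sigma$. So this correspondence has nonempty convex values and a closed graph, and by Kakutani's theorem it has a fixed point $\sigma$.

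The point mass on $a_1$ belongs to $\Sigma$, so Lemma~\ref{lem:boundary} implies $\sigma(a_1)>1-w$. Suppose that some report $z\in X$ were strictly better than $\sigma$ for liar $1$. By symmetry, so is the uniform distribution on the orbit of $z$ under the permutations fixing $1$. Mixing a small amount of this distribution into $\sigma$ gives a strictly better member of $\Sigma$, a contradiction. Thus liar $1$ has no profitable deviation, and by symmetry neither does any other liar.

By Lemma~\ref{lem:served}, this equilibrium selects some $F_S$ with probability at least $\kappa$. Every $F_S$ has true cost at least $n$, while $O$ has true cost $\delta k$. The ratio is therefore at least $\kappa/\delta=\Omega(\sqrt n)$.
\end{proof}

For $k=n$ we may take $\beta=\frac12$, so the theorem covers every fixed approximation ratio below $7/6$. Random dictatorship with uniform tie-breaking shows that this constant cannot be raised above $3$.

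\section{Nash Equilibrium on a Line}

We now show that the preceding lower bounds fail when $X\subseteq\mathbb R$. Let the facility locations be $f_1<\dots<f_m$. For each \emph{gap} $e\in\{1,\dots,m-1\}$, let $\lambda_e=f_{e+1}-f_e$, and let $\phi_e(z)\in[0,1]$ be the fraction of the interval $[f_e,f_{e+1}]$ that lies to the left of $z$. For each $A\in\F$ we have $\phi_e(A)\in\{0,1\}$ and
\begin{equation}\label{eq:gaps}
d(z,A)=d(z,[f_1,f_m])+\sum_e\lambda_e\,|\phi_e(z)-\phi_e(A)|.
\end{equation}

Given a profile $\vec y$, put $\mu_e=\frac1n\sum_i\phi_e(y_i)$. These numbers are nonincreasing in $e$. So for each $\theta\in[0,1]$ there is a unique facility $A_\theta$ such that $\phi_e(A_\theta)=1$ exactly when $\mu_e>\theta$. Gap $e$ contributes $n\lambda_e\mu_e$ to the perceived cost of a facility on its left, and $n\lambda_e(1-\mu_e)$ to that of a facility on its right. Hence $A_{1/2}$ minimizes the contribution of every gap, and has minimum perceived cost.

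\begin{mechanism}\label{mech:line}
Fix $0<\epsilon\le1$. With probability $1-\epsilon$, return $A_{1/2}$. With probability $\epsilon$, draw $\theta$ uniformly from $[0,1]$ and return $A_\theta$.
\end{mechanism}

When all reports are at facility locations, this is a mixture of the median rule and random dictatorship, and so is one of the weighted percentile rules of \cite{FFG}.

\begin{theorem}\label{thm:line}
On a line, Mechanism~\ref{mech:line} is anonymous, monotonic and $\epsilon$-accurate. For every $k$ it has a pure Nash equilibrium, and its mixed price of anarchy is at most $\min\{3,\frac{n+k}{n-k}\}+2\epsilon$, where the minimum is read as $3$ for $k=n$.
\end{theorem}

\begin{proof}
The outcome is to the right of gap $e$ with probability $\psi(\mu_e)$, where
\[
\psi(\mu)=(1-\epsilon)\mathbf 1[\mu>1/2]+\epsilon\mu
\]
is strictly increasing. Anonymity is immediate. Moving a report onto $A$ weakly raises $\mu_e$ for gaps to the left of $A$ and weakly lowers it for gaps to the right, which gives monotonicity. When $\theta$ is uniform, the expected contribution of gap $e$ is $2n\lambda_e\mu_e(1-\mu_e)\le2n\lambda_e\min\{\mu_e,1-\mu_e\}$, which gives accuracy.

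By \eqref{eq:gaps}, the cost of a liar located at $z$ is a constant plus
\[
\sum_e\lambda_e\,(1-2\phi_e(z))\,\psi(\mu_e).
\]
Consider a report $x$ with $\phi_e(x)=0$ whenever $\phi_e(z)<\frac12$, and $\phi_e(x)=1$ whenever $\phi_e(z)>\frac12$. Whatever the others report, $x$ minimizes every term of the sum, and any report without this property is strictly worse. A facility closest to $z$ has the property. So a pure equilibrium exists, and in every mixed equilibrium all liars' reports have the property almost surely. In particular, they satisfy
\[
\phi_e(x)\le\min\{2\phi_e(z),\ \phi_e(z)+\tfrac12\}.
\]

Fix such reports and a gap $e$, and let $\nu$ be the average of $\phi_e$ over the true locations. Then $\mu_e\le\min\{2\nu,\nu+\frac k{2n}\}$. Suppose that $\nu\le\frac12$, so that the gap contributes $n\lambda_e\nu$ to the optimum. The facility $A_{1/2}$ is to the right of the gap only if $\mu_e\ge\frac12$. In that case $\nu\ge\max\{\frac14,\frac{n-k}{2n}\}$, and the true contribution exceeds the optimal one by a factor of
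\[
\frac{1-\nu}{\nu}\le\min\Bigl\{3,\frac{n+k}{n-k}\Bigr\}.
\]
For uniform $\theta$, the expected true contribution is $n\lambda_e(\nu+\mu_e(1-2\nu))\le3n\lambda_e\nu$. The case $\nu>\frac12$ follows in the same way, with $1-\phi_e$ in place of $\phi_e$. Summing over the gaps bounds the ratio by $(1-\epsilon)\min\{3,\frac{n+k}{n-k}\}+3\epsilon$, which implies the claim.
\end{proof}

For $k\le n/2$, this bound is tight as $\epsilon\to0$. To see this, we add a small margin to an instance from \cite[Theorem 4.7]{GA}.

\begin{theorem}\label{thm:linetight}
Let $0<\epsilon<\frac14$ and $1\le k\le n/2$. There is an instance on a finite subset of the line in which every $\epsilon$-accurate mechanism has a pure Nash equilibrium with ratio at least $\frac{n+k-4\sqrt\epsilon\,n}{n-k+4\sqrt\epsilon\,n}$.
\end{theorem}

\begin{proof}
Let $\delta=\sqrt\epsilon$ and $\F=\{0,1\}$. Place the truthful clients at $(n/2+\delta n-k)/(n-k)\in[0,1]$ and the liars at $\frac12+\delta$. Let $X$ consist of these points and $\F$. If all liars report $1$, then $\cost_0=n/2+\delta n$ and $\cost_1=n/2-\delta n$. By \eqref{eq:markov}, facility $0$ is then chosen with probability at most $\delta/4$.

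All liars prefer facility $1$. So a report vector that minimizes the probability of facility $0$ is an equilibrium, and that probability is at most $\delta/4$. The true cost of facility $0$ is at most $\frac{n-k}2+\frac32\delta n$, and the two true costs sum to $n$. Hence the equilibrium costs at least $\frac{n+k}2-2\delta n$, which gives the bound.
\end{proof}

\section{Conclusion}

Among mechanisms that are asymptotically optimal on truthful reports, $GM^*$ has the best possible asymptotic price of anarchy in general metrics, for every fixed fraction of liars below one half. This remains true if we allow randomization and give up anonymity and monotonicity. On a line it is false, and the best bound is $\frac{n+k}{n-k}$.

Our results do not determine the exact trade-off for a fixed $\epsilon$. We do not know whether the error term $\sqrt\epsilon$ in Theorem~\ref{thm:main}, or the rate $\sqrt n$ in Theorem~\ref{thm:majority}, is optimal. The latter theorem also uses anonymity, neutrality, mixed equilibria and exponentially many facility locations. It would be interesting to know whether an asymmetric $\epsilon$-accurate mechanism can have mixed price of anarchy bounded by a function of $\epsilon$ alone, for all $k$. By Theorem~\ref{thm:main}, such a function would have to be $\Omega(\epsilon^{-1/2})$.

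\begin{thebibliography}{99}

\bibitem{AS} D.~Abreu and A.~Sen. Virtual implementation in Nash equilibrium. \emph{Econometrica}, 59(4):997--1021, 1991.

\bibitem{AP} E.~Anshelevich and J.~Postl. Randomized social choice functions under metric preferences. \emph{Journal of Artificial Intelligence Research}, 58:797--827, 2017.

\bibitem{survey} H.~Chan, A.~Filos-Ratsikas, B.~Li, M.~Li, and C.~Wang. Mechanism design for facility location problems: A survey. In \emph{IJCAI}, pages 4356--4365, 2021.

\bibitem{CGFN} X.~Chen, S.~Gong, Q.~Fang, and Q.~Nong. Inefficiency of voting mechanisms in a metric space. arXiv:2612.38211, 2026.

\bibitem{EMOS} E.~Elkind, E.~Markakis, S.~Obraztsova, and P.~Skowron. Equilibria of plurality voting: Lazy and truth-biased voters. arXiv:1409.4132, 2014.

\bibitem{FFG} M.~Feldman, A.~Fiat, and I.~Golomb. On voting and facility location. In \emph{ACM EC}, pages 269--286, 2016.

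\bibitem{FGL} A.~Filos-Ratsikas, Y.~Giannakopoulos, and P.~Lazos. The Pareto frontier of inefficiency in mechanism design. arXiv:1809.03454, 2018.

\bibitem{GA} Y.~Gruszecki and E.~Anshelevich. Strategic facility location with limited liars. arXiv:2604.16829, 2026.

\bibitem{Mat} H.~Matsushima. A new approach to the implementation problem. \emph{Journal of Economic Theory}, 45(1):128--144, 1988.

\bibitem{MS} D.~Monderer and L.~S. Shapley. Potential games. \emph{Games and Economic Behavior}, 14(1):124--143, 1996.

\bibitem{MW} R.~B. Myerson and R.~J. Weber. A theory of voting equilibria. \emph{American Political Science Review}, 87(1):102--114, 1993.

\bibitem{Nash} J.~Nash. Non-cooperative games. \emph{Annals of Mathematics}, 54(2):286--295, 1951.

\bibitem{NST} K.~Nissim, R.~Smorodinsky, and M.~Tennenholtz. Approximately optimal mechanism design via differential privacy. In \emph{ITCS}, pages 203--213, 2012.

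\bibitem{PT} A.~D. Procaccia and M.~Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 1(4):18:1--18:26, 2013.

\bibitem{SV} J.~Schummer and R.~V. Vohra. Strategy-proof location on a network. \emph{Journal of Economic Theory}, 104(2):405--428, 2002.

\end{thebibliography}
\end{document}
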